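\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title[Approximations in GLM up to the critical dimension]{Gaussian and Bootstrap Approximations in Generalized Linear Models up to the Critical Dimension $n^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simultaneous inference in a Generalized Linear Model (GLM) rests on the joint law of the maximum likelihood estimator. With $d$ covariates and $n$ observations, Choudhury and Das approximated this law over Borel convex sets for $d=o(n^{2/5})$ and over Euclidean balls for $d=o(n^{1/2})$. The sharp Berry--Esseen bounds proved since then stop at $d=o(n^{1/2})$, even for the score. We show that a Gaussian law centered at the first order bias approximates the estimator over all convex sets whenever $d=o(n^{2/3})$. The error is $O(\eps\log(1/\eps))$ with $\eps=d^{3/4}n^{-1/2}$. The design is fixed and needs only bounded third moments and balanced leverages. The responses may be discrete and the link need not be canonical. The parametric Bootstrap and a shifted Pearson's Residual Bootstrap attain the same bound. The range of dimensions is optimal: there are Poisson regressions with $d\asymp n^{2/3}$ in which no Gaussian law is accurate and no data based approximation is uniformly consistent.
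\end{abstract}

\maketitle

\section{Introduction}

The GLM of Nelder and Wedderburn \cite{NW} treats regression with continuous, binary and count responses through one likelihood. Let $x_1,\dots,x_n\in\R^d$ be fixed covariates and $y_1,\dots,y_n$ independent responses. With respect to a fixed measure, $y_i$ has density $\exp\{y\theta_i-\Lambda(\theta_i)\}$, where $\theta_i=h(x_i^\top\beta)$. As functions of the linear predictor, the mean and variance of a response are $\mu=\Lambda'\circ h$ and $V=\Lambda''\circ h$. The GLM estimator $\hat\beta_n$ maximizes
\[
\sum_{i=1}^n l(y_i,x_i^\top\beta),\qquad l(y,\eta)=yh(\eta)-\Lambda(h(\eta)),
\]
and takes an arbitrary value if there is no maximizer. Put $v=\mu'h'$ and $\kappa=-\mu''h'/2$. The Fisher information and the classical first order bias \cite{CS,CM} of $n^{1/2}(\hat\beta_n-\beta)$ are
\begin{align*}
S_n=S_n(\beta)&=n^{-1}\sum_{i=1}^n v(x_i^\top\beta)\,x_ix_i^\top,\\
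b_n=b_n(\beta)&=n^{-3/2}S_n^{-1}\sum_{i=1}^n\kappa(x_i^\top\beta)\,(x_i^\top S_n^{-1}x_i)\,x_i .
\end{align*}
Table \ref{tab} lists the usual sub-models, all of which are covered below.

\begin{table}[ht]
\centering
\caption{Log-likelihoods and bias coefficients}\label{tab}
\begin{tabular}{lll}
\toprule
Model & $l(y,\eta)$, up to a constant & $\kappa(\eta)$\\
\midrule
Linear & $y\eta-\eta^2/2$ & $0$\\
Logistic & $y\eta-\log(1+e^\eta)$ & $\mu(1-\mu)(\mu-1/2)$\\
Probit & $y\log\Phi(\eta)+(1-y)\log\Phi(-\eta)$ & $\eta\,\Phi'(\eta)^2/\{2\mu(1-\mu)\}$\\
Poisson & $y\eta-e^\eta$ & $-\mu/2$\\
Gamma, shape $\alpha$ & $-\alpha ye^{-\eta}-\alpha\eta$ & $-\alpha/2$\\
Negative binomial, size $r$ & $y\eta-(y+r)\log(r+e^\eta)$ & $-r\mu/\{2(r+\mu)\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
Write $\LL_{n,\beta}$ for the law of $n^{1/2}(\hat\beta_n-\beta)$, $\mathcal C$ for the Borel convex sets, $\mathcal B$ for the Euclidean balls, and
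\[
\Delta(P,Q)=\sup_{A\in\mathcal C}|P(A)-Q(A)|.
\]
For well conditioned $S_n$, Theorem 2.1 of Choudhury and Das \cite{CD} states that $\Delta(\LL_{n,\beta},N(0,S_n^{-1}))\to0$ if $d=o(n^{2/5})$. They obtain $d=o(n^{1/2})$ over $\mathcal B$, and the same two ranges for their Bootstrap methods. Under the conditions of section \ref{sec:cond} we prove that
\begin{equation}\label{eq:main}
\Delta\big(\LL_{n,\beta},N(b_n,S_n^{-1})\big)\le C\,\frac{d^{3/4}}{n^{1/2}}\,\log\Big(e+\frac{n^{1/2}}{d^{3/4}}\Big).
\end{equation}
The right side tends to zero exactly when $d=o(n^{2/3})$, so both exponents $2/5$ and $1/2$ become $2/3$. The shift $b_n$ is negligible for $d=o(n^{1/2})$ and is in general necessary beyond that range.

Since $b_n$ and $S_n$ are unknown, we next show that the parametric Bootstrap and a shifted Pearson's Residual Bootstrap estimate $\LL_{n,\beta}$ at the rate in \eqref{eq:main}.

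Finally, we construct Poisson regressions with $d\asymp n^{2/3}$ in which every Gaussian law has error at least $cd^{3/4}n^{-1/2}$. Every estimator of $\LL_{n,\beta}$ has the same worst case error there. Hence no resampling scheme can improve the exponent $2/3$.

\subsection{Techniques used}
The usual argument writes the estimator as a sum plus a remainder. The Berry--Esseen bound for the sum and the norm of the remainder are both of order $d/n^{1/2}$, and so they diverge in the range that interests us. We proceed in three different steps.

First, we add a small Gaussian vector to the score equation. The root of the new equation has a density, even for discrete responses. A determinant is affine in each rank one summand, and this turns the density into an explicit Fourier integral for any link.

Second, we evaluate this integral. The non-quadratic part of its exponent is not small when $d\gg n^{1/2}$. After centering at $b_n$, however, it is almost constant under the Gaussian measure on $\R^{2d}$. The constant is determined by the total mass and never has to be computed. This yields an Edgeworth expansion in total variation.

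Third, we remove the added noise. Its Euclidean norm is too large for an enlargement argument. We show that a convex Lipschitz function is affected only at the scale of one coordinate of the noise, apart from a harmless dilation.

\subsection{Related Literature}
For standardized sums $\sum_iX_i$, Bentkus \cite{Be} and Fang and Koike \cite{FK} proved bounds over $\mathcal C$ containing a factor $d^{1/4}$. Ling \cite{Li} and Zhilova \cite{Zh} recently removed this factor. Zhilova's bound $C(\sum_i\E|X_i|^4)^{1/2}$ is sharp under moment conditions on the norms, and it is never of smaller order than $d/n^{1/2}$. Cai, Yang and Zhang \cite{CYZ} treat nonlinear statistics; their fourth moment bound contains $d^{1/4}(\sum_i\E|X_i|^4)^{1/2}$ and the expected norm of the remainder.

The exponent $2/3$ is known in other problems. The closest precedent is Portnoy's normal approximation for M-estimators in the linear model with additive errors, under $(d\log n)^{3/2}=o(n)$ \cite{Po85}. Mammen \cite{Ma} studied the Bootstrap for contrasts in that model. For likelihood ratio statistics see \cite{Po88} and the recent results of Naumov et al.\ \cite{NSSU} on logistic regression. For bias corrected scalar functionals see Lin et al.\ \cite{LSMDW}. We know of no earlier approximation of the GLM estimator over all convex sets, allowing discrete responses, with $d\gg n^{1/2}$.

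Several of our tools are borrowed. Exact density formulas for M-estimators appear in \cite{Sk,AFR}, and high dimensional saddlepoint approximations in \cite{TR,Ka}. The use of multi-affinity to average a determinant is familiar from \cite{MSS}. Our treatment of large frequencies uses a subadditivity idea of Hal\'asz \cite{Ha}. Zhilova \cite{Zh} also combines convexity with added Gaussian noise, and also detects cubic terms by convex sublevel sets.

\subsection{Organization of the Paper}
Section \ref{sec:inf} gives the conditions and the Gaussian and Bootstrap approximations. Section \ref{sec:opt} gives the lower bounds. All lemmas and proofs are in the Appendix.

\section{Inference in GLM when $d=o(n^{2/3})$}\label{sec:inf}

We list the conditions first, then state the Gaussian approximation, and then turn to the Bootstrap.

\subsection{Regularity Conditions}\label{sec:cond}
The Euclidean norm is $|\cdot|$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{\tr}$. We suppose that $S_n$ is invertible, and $K\ge1$ is a constant.

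\begin{enumerate}[label=(C.\arabic*)]
\item $h$ is a $C^5$ map from $\R$ to the interior of the natural parameter space, and $l(y,\cdot)$ is concave for every possible response $y$.
\item For every $\eta$ within $1/K$ of some $x_i^\top\beta$, the first five derivatives of $h$ and the first four of $\mu$ are at most $K$ in modulus, and a response $y$ with predictor $\eta$ satisfies $\E\exp\{|y-\mu(\eta)|/K\}\le2$.
\item $n^{-1}\sum_ix_ix_i^\top\preceq KS_n$.
\item $\sup_{|u|=1}n^{-1}\sum_i|u^\top S_n^{-1/2}x_i|^3\le K$ and $\max_ix_i^\top S_n^{-1}x_i\le Kd$.
\end{enumerate}

Condition (C.1) holds throughout Table \ref{tab}. Condition (C.2) always holds in linear and logistic regression. It holds in Poisson regression if the means are bounded, and in the other three models if the predictors are bounded. Condition (C.4) implies (C.3) by H\"older's inequality. We use (C.4) only to simplify the quantity
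\[
\eps_n=d^{3/4}\sup_{|u|=1}\sum_{i=1}^n|a_i^\top u|^3+d^{1/4}\max_i|a_i|,\qquad a_i=(nS_n)^{-1/2}x_i .
\]
Under (C.4) we have $\eps_n\le2Kd^{3/4}n^{-1/2}$.

For an abstract GLM, (C.1) and (C.2) ask more of the model than \cite{CD} does. For linear, logistic and Poisson regression with $\lambda_{\min}(S_n)$ bounded below, the assumptions of \cite{CD} imply all of (C.1)--(C.4). Our design condition is much weaker than their (A.5), which bounds sixteenth moments. Testing (A.5) in the direction of the longest $x_i$ shows that it forces $d=O(n^{1/8})$ when $\lambda_{\min}(S_n)$ is bounded below. In contrast, typical designs have bounded third moments up to the critical dimension.

\begin{proposition}\label{prop:design}
Let $x_1,\dots,x_n$ be independent, with $\E x_ix_i^\top=I$ and $\PP(|u^\top x_i|>t)\le2e^{-t^2/K_0^2}$ for all unit $u$ and $t>0$. Let $n\to\infty$ with $\log n\le d\le n^{2/3}$. Then $\|n^{-1}\sum_ix_ix_i^\top-I\|=o_p(1)$. Moreover, with probability tending to one,
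\[
\sup_{|u|=1}n^{-1}\sum_i|u^\top x_i|^3\le C,\qquad\max_i|x_i|^2\le Cd,
\]
where $C$ depends only on $K_0$.
\end{proposition}

Such designs satisfy (C.4) whenever the weights $v(x_i^\top\beta)$ are bounded below.

\subsection{Gaussian Approximations}
Our main result holds for every $n$ and $d$.

\begin{theorem}\label{thm:gauss}
Under (C.1)--(C.3) there is a constant $C$, depending only on $K$, such that
\[
\Delta\big(\LL_{n,\beta},N(b_n,S_n^{-1})\big)\le C\eps_n\log(e+1/\eps_n).
\]
If (C.4) also holds, then \eqref{eq:main} holds, and the distance tends to zero whenever $d=o(n^{2/3})$.
\end{theorem}

The proof is in section \ref{sec:proofs}. The theorem also determines the error of the centered approximation studied in \cite{CD}.

\begin{corollary}\label{cor}
Assume (C.1)--(C.4) and $d=o(n^{2/3})$. For $\mathcal A=\mathcal C$ and for $\mathcal A=\mathcal B$,
\[
\sup_{A\in\mathcal A}\big|\LL_{n,\beta}(A)-N(0,S_n^{-1})(A)\big|=2\Phi\big(|S_n^{1/2}b_n|/2\big)-1+o(1).
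\]
Here $|S_n^{1/2}b_n|\le Cd/n^{1/2}$. In Poisson regression with an intercept and $\beta=0$, we have $|S_n^{1/2}b_n|\ge d/(2n^{1/2})$.
\end{corollary}

Thus the barrier at $n^{1/2}$ is caused by the bias alone.

\subsection{Bootstrap Approximations}
Write $\hat S_n=S_n(\hat\beta_n)$, $\hat b_n=b_n(\hat\beta_n)$ and $\hat\eta_i=x_i^\top\hat\beta_n$. We consider two methods.

\subsubsection{Parametric Bootstrap Approximation}
Draw new responses from the fitted model and refit, obtaining $\hat\beta_n^*$. The conditional law of $n^{1/2}(\hat\beta_n^*-\hat\beta_n)$ is $\LL_{n,\hat\beta_n}$.

\begin{theorem}\label{thm:boot}
Assume (C.1)--(C.3) and $\eps_n\to0$. Then
\[
\Delta\big(\LL_{n,\hat\beta_n},\LL_{n,\beta}\big)+\Delta\big(N(\hat b_n,\hat S_n^{-1}),\LL_{n,\beta}\big)=O_p\big(\eps_n\log(1/\eps_n)\big).
\]
In particular, under (C.4) both approximations are consistent for $d=o(n^{2/3})$.
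\end{theorem}

\subsubsection{Pearson's Residual Bootstrap Approximation}
The residual Bootstrap of \cite{MZ,CD} avoids refitting, but its conditional mean is zero and so it misses $b_n$. We modify it as follows. Standardize the Pearson residuals $\{y_i-\mu(\hat\eta_i)\}/V(\hat\eta_i)^{1/2}$ to have empirical mean zero and variance one. Draw $e_1^*,\dots,e_n^*$ from them with replacement. Let $\LL_n^{PRB}$ be the conditional law of
\[
\hat b_n+\hat S_n^{-1}n^{-1/2}\sum_{i=1}^nV(\hat\eta_i)^{1/2}h'(\hat\eta_i)\,x_i\,e_i^* .
\]

\begin{theorem}\label{thm:prb}
Assume (C.1)--(C.3), and that $V(\eta)\ge1/K$ for all $\eta$ as in (C.2). If $\eps_n\to0$ as $n\to\infty$, then $\Delta(\LL_n^{PRB},\LL_{n,\beta})=O_p(\eps_n\log(1/\eps_n))$.
\end{theorem}

Both theorems are proved in section \ref{sec:proofs}.

\section{Inference in GLM when $d\asymp n^{2/3}$}\label{sec:opt}

The next theorem shows that $o(n^{2/3})$ cannot be replaced by $O(n^{2/3})$, however small the implied constant.

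\begin{theorem}\label{thm:lower}
There are absolute constants $K,c,m_0>0$ with the following property. Fix an integer $m\ge m_0$, and let $d=3k$ and $n=m\lceil d^{3/2}\rceil$. For all large $k$ there are a Poisson regression design and a finite set $\Theta\subset\R^d$ containing $0$, such that (C.1)--(C.4) hold with constant $K$ at every $\beta\in\Theta$, and
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\liminf_{k\to\infty}\ \inf_{w,\Sigma}\ \Delta\big(\LL_{n,0},N(w,\Sigma)\big)\ge cm^{-1/2}$;
\item $\displaystyle\liminf_{k\to\infty}\ \inf_{\hat\LL}\ \max_{\beta\in\Theta}\ \PP_\beta\big\{\Delta(\hat\LL,\LL_{n,\beta})\ge cm^{-1/2}\big\}\ge1/2$.
\end{enumerate}
In (b), $\hat\LL$ ranges over all probability measures computed from the data.
\end{theorem}

Here $m^{-1/2}=\lim d^{3/4}n^{-1/2}$. So in this regime the rates of section \ref{sec:inf} are optimal up to the factor $\log(1/\eps_n)$. We do not know whether that factor is needed. The lower bounds concern $\mathcal C$, and we make no optimality claim for $\mathcal B$.

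\appendix
\section{Proofs of Requisite Lemmas and Main Results}

\subsection{Some Gaussian and Matrix Inequalities}
Let $\gamma$ and $\phi$ be the standard Gaussian measure and density, and let $G,G'$ be independent with law $\gamma$. We use the following known facts.

\begin{enumerate}[label=(G.\arabic*)]
\item If $f$ is $1$-Lipschitz, then $f(G)$ deviates from its mean, or its median, by more than $x$ with probability at most $2e^{-x^2/2}$. Consequently $\E e^{f(G)^2}\le C$ if $f$ is $\frac14$-Lipschitz and has mean or median in $[-1,1]$.
\item For $C^1$ functions, $\operatorname{Var}f(G)\le\E|\nabla f(G)|^2$ and $\E e^{f(G)-\E f(G)}\le\E e^{\pi^2|\nabla f(G)|^2/8}$ (Poincar\'e and Maurey--Pisier; see \cite[Ch.~2]{Pi}). For $1$-Lipschitz $f$ and $G_\theta=G\cos\theta+G'\sin\theta$,
\[
\PP\{|f(G_\theta)-f(G)|>\theta x\}\le2e^{-x^2/2}.
\]
The last bound follows, as in \cite{Pi}, by applying Jensen's inequality to $\int_0^\theta\nabla f(G_\alpha)^\top\dot G_\alpha\,d\alpha$, since $G_\alpha$ and $\dot G_\alpha$ are independent.
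\item If $A\neq\emptyset,\R^d$ is convex, its signed distance $f(x)=\sup_{|u|=1}\inf_{y\in A}u^\top(x-y)$ is convex and $1$-Lipschitz, and $\{f<0\}\subset A\subset\{f\le0\}$. By Ball's perimeter bound \cite{Ba}, $\gamma(|f|\le\rho)\le Cd^{1/4}\rho$.
\item If $X_i$ are independent $d\times d$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i\E X_i\succeq\frac34I$, then $\sum_iX_i\succeq\frac12I$ with probability at least $1-de^{-1/(24R)}$ \cite[Theorem 1.1]{Tr}.
\item Let $X$ be an $N\times k$ standard Gaussian matrix, $N\ge k$, and let $\mathsf D$ be a fixed $N\times N$ matrix. Each of the following has probability at least $1-2e^{-k/2}$: all singular values of $X$ are within $2\sqrt k$ of $\sqrt N$; and $\|\mathsf DX\|\le\|\mathsf D\|_{HS}+2\sqrt k\|\mathsf D\|$. These follow from the Chevet--Gordon inequalities \cite{Go} and Gaussian concentration.
\end{enumerate}

\subsection{Lemmas Corresponding to Theorem \ref{thm:gauss}}\label{sec:Z}
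We work with a general estimating equation. Let $a_1,\dots,a_n\in\R^d$, and let $\psi_1,\dots,\psi_n$ be independent random non-increasing $C^4$ functions on $\R$. Assume:
\begin{enumerate}[label=(Z.\arabic*)]
\item $\E\psi_i(0)=0$, $\E\psi_i(0)^2=-\E\psi_i'(0)=:v_i$, $\sum_iv_ia_ia_i^\top=I$ and $\sum_ia_ia_i^\top\preceq KI$.
\item $B_i:=\max_{0\le j\le4}\sup_{|s|\le1/K}|\psi_i^{(j)}(s)|$ satisfies $\E e^{B_i/K}\le2$.
\end{enumerate}
Put $w_i=-\psi_i'\ge0$ and
\[
\Psi(u)=\sum_i\psi_i(a_i^\top u)a_i,\qquad J(u)=\sum_iw_i(a_i^\top u)a_ia_i^\top,\qquad W=\Psi(0).
\]
Then $\Psi$ is the gradient of a concave function with Hessian $-J$. Let $\hat u$ be a zero of $\Psi$ whenever one exists. Write
\begin{gather*}
P_{ij}=a_i^\top a_j,\quad \ell_i=|a_i|^2,\quad\ell=\max_i\ell_i,\quad\tau=\sup_{|u|=1}\sum_i|a_i^\top u|^3,\quad|u|_a=\max_i|a_i^\top u|,\\
m_{1i}=\E\psi_i''(0),\qquad m_{2i}=\E\psi_i(0)\psi_i'(0),\qquad m_{3i}=\E\psi_i(0)^3 .
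\end{gather*}
The bias and the Edgeworth term are
\begin{align*}
b&=\sum_i(m_{1i}/2+m_{2i})\,\ell_i\,a_i,\\
H(\xi)&=\sum_i(m_{1i}/2+m_{2i}+m_{3i}/6)\{(a_i^\top\xi)^3-3\ell_i\,a_i^\top\xi\}.
\end{align*}
Let $\nu$ be the signed measure $(1+H)\,d\gamma$.

We choose three small constants in the order $\delta,c_1,\eps_0$, each depending only on $K$ and the earlier ones. Constants $C_0$ depend only on $K$, while constants $C$ may also depend on $\delta$ and $c_1$. Fix any $\eps$ with $d^{3/4}\tau+d^{1/4}\ell^{1/2}\le\eps\le\eps_0$, and set
\[
L=\log(1/\eps),\qquad R_0=c_1d^{3/4}/\eps,\qquad\sigma=(6dL)^{1/2}/R_0,\qquad\Omega=\{u:|u|_a\le\delta\}.
\]
Thus $\tau R_0\le c_1$ and $\sigma\le C\eps L^{1/2}d^{-1/4}$.

\begin{lemma}\label{lem:design}
For complex numbers $\alpha_i$,
\begin{equation}\label{eq:frame}
\begin{gathered}
\Big|\sum_i\alpha_ia_i\Big|^2\le K\sum_i|\alpha_i|^2,\qquad
\Big\|\sum_i\alpha_ia_ia_i^\top\Big\|\le K\max_i|\alpha_i|,\\
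\Big\|\sum_i\alpha_ia_ia_i^\top\Big\|_{HS}^2\le K\ell\sum_i|\alpha_i|^2 .
\end{gathered}
\end{equation}
Moreover,
\begin{gather*}
\sum_i\ell_i^2\le C\eps^2d^{1/2},\qquad\sum_i\ell_i^3\le C\eps^4,\qquad\sum_{i,j}|P_{ij}|^3\le C\eps^2,\\
|b|\le C\eps d^{1/4},\qquad|b|_a\le C\eps^2,\qquad\sum_i(a_i^\top b)^4\le C\eps^6 .
\end{gather*}
Finally, if $X=W$, or if $X$ is centered Gaussian with covariance at most $I$, then
\begin{equation}\label{eq:sup}
\E|X|_a^6\le C\eps^4 .
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow from $\sum_ia_ia_i^\top\preceq KI$. The third holds because the matrix $(P_{ij}^2)$ has row sums at most $K\ell$. The bounds on $\sum\ell_i^2$ and $\sum\ell_i^3$ follow from $\sum\ell_i\le Kd$. Next,
\[
\sum_{i,j}|P_{ij}|^3\le\tau\sum_j\ell_j^{3/2}\le\tau\,\E\sum_j|a_j^\top G|^3\le C\tau^2d^{3/2}.
\]
Also $|b|^2\le C\sum\ell_i^2$, $|b|_a\le\ell^{1/2}|b|$ and $\sum(a_i^\top b)^4\le\tau|b|_a|b|^3$. For \eqref{eq:sup}, sum the bounds $\E(a_i^\top X)^6\le C\ell_i^3$. When $X=W$ these come from the Marcinkiewicz--Zygmund inequality.
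\end{proof}

Let $Z\sim\gamma$ be independent of the data $(\psi_i)$. Let $\tilde u$ be a solution of
\[
\Psi(u)+\sigma Z=0
\]
at which $J$ is nonsingular, if such a solution exists. By concavity it is unique.

\begin{lemma}\label{lem:local}
There is an event $\mathcal E$, determined by the data and of probability at least $1-C\eps^{3/2}$, on which $\hat u$ is the unique zero of $\Psi$ and
\[
|\hat u|_a\le\delta/4,\qquad|\hat u-W|_a\le2\eps^{5/4},\qquad J(\hat u)\succeq I/2.
\]
Also $\E[|\hat u-W|^2;\mathcal E]\le C\eps^2d^{1/2}$. Put $\Gamma=J(\hat u)^{-1}$ on $\mathcal E$ and $\Gamma=0$ otherwise. With probability at least $1-C\eps^{3/2}$, $\tilde u$ exists and
\[
\tilde u-b\in\Omega,\qquad|\tilde u-\hat u-\sigma\Gamma Z|\le2\sigma .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the intersection of the events
\[
\text{(a) }J\succeq I/2\text{ on }\Omega,\qquad\text{(b) }|W|_a\le\delta/8,\qquad\text{(c) }|\Psi(W)|\le(\eps d)^{1/4}.
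\]
The variable $\min\{\inf_{|s|\le\delta}w_i(s),1/\delta\}$ is nonnegative and at least $w_i(0)-\delta B_i-\delta B_i^2$. Its mean is therefore at least $v_i-C_0\delta$. By (G.4), for small $\delta$ the event (a) fails with probability at most $de^{-\delta/(24\ell)}\le Cd\ell^2\le C\eps^4$. By \eqref{eq:sup}, (b) fails with probability at most $C\eps^4$.

On (b), Taylor's theorem gives, with $\bar w_i=w_i(0)-v_i$,
\[
\Psi(W)=-\sum_{i\ne j}\bar w_i\psi_j(0)P_{ij}a_i-\sum_i\bar w_i\psi_i(0)\ell_ia_i+\sum_ie_ia_i,\qquad|e_i|\le B_i(a_i^\top W)^2 .
\]
In the first sum, terms belonging to different unordered pairs are orthogonal in $L^2$. Its second moment is thus at most $C\sum_{i,j}P_{ij}^2\ell_i\le C\sum\ell_i^2$. By \eqref{eq:frame}, the other two sums obey the same bound. Hence $\E[|\Psi(W)|^2;\text{(b)}]\le C\eps^2d^{1/2}$, and Markov's inequality gives $\PP(\mathcal E^c)\le C\eps^{3/2}$.

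Suppose that (a) holds, $|u_0|_a\le\delta/2$ and $|\Psi(u_0)+x|\le(\eps d)^{1/4}$. The ball of radius $3(\eps d)^{1/4}$ about $u_0$ lies in $\Omega$, because $\ell^{1/2}(\eps d)^{1/4}\le\eps^{5/4}$. On this ball,
\[
(u-u_0)^\top\{\Psi(u)+x\}\le|u-u_0|\,|\Psi(u_0)+x|-|u-u_0|^2/2 .
\]
The right side is negative on the boundary, so the concave potential of $\Psi+x$ has an interior maximum. Thus $\Psi+x$ has a unique zero, and it lies within $2|\Psi(u_0)+x|$ of $u_0$. Taking $u_0=W$ and $x=0$ proves the claims about $\hat u$.

Now take $u_0=\hat u+\sigma\Gamma Z$ and $x=\sigma Z$. By \eqref{eq:sup}, $|\sigma\Gamma Z|_a\le\delta/8$ outside an event of probability $C\eps^4$. When this holds together with $\mathcal E$, the linear terms cancel and
\[
\Psi(u_0)+\sigma Z=\sum_ie_i'a_i,\qquad|e_i'|\le B_i\sigma^2(a_i^\top\Gamma Z)^2 .
\]
The second moment of this vector on that event is at most $C\sigma^4\sum\ell_i^2\le C\sigma^2\eps^4L$. So its norm exceeds $\sigma$ with probability at most $C\eps^4L$. The previous paragraph and the bound $|b|_a\le C\eps^2$ complete the proof.
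\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:tv}
Let $Y=\tilde u-b$, with $Y=0$ if $\tilde u$ does not exist. Then
\[
\sup_{A\ \mathrm{Borel}}|\PP(Y\in A)-\nu(A)|\le C\eps^{3/2},\qquad\int(H^2+|\nabla H|^2)\,d\gamma\le C\eps^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an exact formula.} By concavity, $\Psi$ is injective on the open set $\{\det J>0\}$. A change of variables, given the data, shows that $\tilde u$ has the sub-probability density
\[
p(u)=\E\big[\det J(u)\,\sigma^{-d}\phi(\Psi(u)/\sigma)\big].
\]
For $\xi,t\in\R^d$ write
\[
u=b+\xi,\quad z=\xi+\ii t,\qquad s_i=a_i^\top u,\quad\xi_i=a_i^\top\xi,\quad t_i=a_i^\top t,\quad z_i=a_i^\top z .
\]
For all $x$ and $\xi$ we have $\sigma^{-d}\phi(x/\sigma)=(2\pi)^{-d}\int\exp(z^\top x+\sigma^2z^\top z/2)\,dt$. If $\xi\in\Omega$, then $|s_i|\le2\delta$, and (Z.2) justifies Fubini's theorem. We obtain
\[
p(b+\xi)=\int\mathcal I(\xi,t)\,dt,\qquad\mathcal I=(2\pi)^{-d}e^{\sigma^2z^\top z/2}\,\E\big[\det J(u)\,e^{z^\top\Psi(u)}\big].
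\]
For scalars $(s,z)\in\R\times\mathbf C=\R^3$, put $M_i(s,z)=\E e^{z\psi_i(s)}$ and $\tilde M_i(s,z)=\E[w_i(s)e^{z\psi_i(s)}]$. The Cauchy--Binet formula and independence give
\begin{equation}\label{eq:CB}
\E\big[\det J(u)\,e^{z^\top\Psi(u)}\big]=\sum_{|\mathcal S|=d}\det(a_i:i\in\mathcal S)^2\prod_{i\in\mathcal S}\tilde M_i\prod_{i\notin\mathcal S}M_i,
\end{equation}
with the $i$th factors evaluated at $(s_i,z_i)$. If no $M_i$ vanishes, this equals $(\prod_iM_i)\det\{\sum_i(\tilde M_i/M_i)a_ia_i^\top\}$.

By (Z.2), in a fixed neighbourhood of $0\in\R^3$ we have $|M_i-1|\le1/2$. There $\log M_i$ has four derivatives bounded by $C_0$, and $\tilde M_i/M_i$ has three. Write
\[
\log M_i=v_i(z^2/2-sz)+r_i,\qquad\tilde M_i/M_i=v_i+\omega_i .
\]
By (Z.1), the third order Taylor polynomial of $r_i$ is
\[
q_i(s,z)=m_{1i}s^2z/2+m_{2i}sz^2+m_{3i}z^3/6,
\]
and the first order Taylor polynomial of $\omega_i$ is $-m_{1i}s-m_{2i}z$.

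Fix a smooth $\chi:\R^3\to[0,1]$ that equals $1$ on the ball of radius $3$ and vanishes outside the ball of radius $6$. Put $\bar r_i=\chi(\cdot/\delta)r_i$ and $\bar\omega_i=\chi(\cdot/\delta)\omega_i$. On all of $\R^3$,
\begin{equation}\label{eq:cut}
|\bar\omega_i|+\|\nabla^2\bar r_i\|\le C_0\delta,\quad|\nabla\bar\omega_i|+\|\nabla^2\bar\omega_i\|\le C,\quad|\nabla(\bar r_i-q_i)(x)|\le C|x|^3 .
\end{equation}
Let $\mathsf J=I+\sum_i\bar\omega_i(s_i,z_i)a_ia_i^\top$. For small $\delta$ we have $\|\mathsf J-I\|\le1/2$, so $D=\tr\log\mathsf J$ is defined by the power series. On $\R^{2d}$ define
\[
F(\xi,t)=\sum_i\bar r_i(s_i,z_i)+D-b^\top z+\sigma^2z^\top z/2 .
\]
Since $\sum_iv_i(z_i^2/2-s_iz_i)=-|\xi|^2/2-|t|^2/2-b^\top z$, we have everywhere
\begin{equation}\label{eq:model}
\phi(\xi)\phi(t)e^F=(2\pi)^{-d}e^{\sigma^2z^\top z/2}\det\mathsf J\,\prod_ie^{v_i(z_i^2/2-s_iz_i)+\bar r_i(s_i,z_i)} .
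\end{equation}
In particular $\mathcal I=\phi(\xi)\phi(t)e^F$ on $\Omega\times\Omega$.

\emph{Step 2: $F$ is almost constant.} Let $\E_\gamma$ denote integration of $(\xi,t)$ against $\gamma\otimes\gamma$. Put
\[
F_3=\sum_i\big[q_i(\xi_i,z_i)-\ell_i\{m_{1i}\xi_i+(m_{1i}/2+2m_{2i})z_i\}\big].
\]
On expanding $z_i=\xi_i+\ii t_i$, the $i$th summand becomes a linear combination, with bounded coefficients, of the third degree Hermite polynomials
\[
\xi_i^3-3\ell_i\xi_i,\qquad(\xi_i^2-\ell_i)t_i,\qquad\xi_i(t_i^2-\ell_i),\qquad t_i^3-3\ell_it_i .
\]
The first has coefficient $m_{1i}/2+m_{2i}+m_{3i}/6$, so $\int F_3\,\phi(t)\,dt=H(\xi)$. The covariance of summands $i$ and $j$ is $O(|P_{ij}|^3)$. By Lemma \ref{lem:design},
\[
\E_\gamma|\nabla F_3|^2=3\E_\gamma|F_3|^2\le C\eps^2 .
\]
This proves the second assertion of the lemma.

Let $D_1=-\sum_i\ell_i(m_{1i}s_i+m_{2i}z_i)$. By the definition of $b$, the function $F-F_3$ equals a constant plus
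\[
R_1+R_2+R_3:=\sum_i\{\bar r_i(s_i,z_i)-q_i(\xi_i,z_i)\}+(D-D_1)+\sigma^2z^\top z/2 .
\]
We bound the three gradients. Both blocks of $\nabla R_1$ have the form $\sum_ie_ia_i$, where by \eqref{eq:cut}
\[
|e_i|\le C\{|z_i|^3+|a_i^\top b|\,|z_i|+(a_i^\top b)^2\}.
\]
Hence $\E_\gamma|\nabla R_1|^2\le C\{\sum\ell_i^3+\ell|b|^2+\sum(a_i^\top b)^4\}\le C\eps^4$.

As a function of $(u,z)\in\R^d\times\mathbf C^d$, $D$ has first order Taylor polynomial $D_1$ at the origin. Its second derivative in a unit direction is
\[
\tr(\mathsf J^{-1}\ddot{\mathsf J})-\tr(\mathsf J^{-1}\dot{\mathsf J}\mathsf J^{-1}\dot{\mathsf J}).
\]
Both terms are $O(\ell)$, by \eqref{eq:frame}, \eqref{eq:cut} and $|a_i^\top\mathsf J^{-1}a_i|\le2\ell$. Hence $\E_\gamma|\nabla R_2|^2\le C\ell^2(d+|b|^2)\le C\eps^4$. Lastly, $\E_\gamma|\nabla R_3|^2\le C\sigma^4d\le C\eps^4L^2$.

Put $\bar F=F-\E_\gamma F$. These bounds and the Poincar\'e inequality give
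\[
\E_\gamma|\bar F-F_3|^2\le C\eps^4L^2,\qquad\E_\gamma|\bar F|^2\le\E_\gamma|\nabla F|^2\le C\eps^2 .
\]
The Hessian of $\re F$ has norm at most $C_0\delta+C\ell+C\sigma^2\le1/20$. So $|\nabla\re F|$ is $\frac1{20}$-Lipschitz, and (G.2) and (G.1) yield
\begin{equation}\label{eq:exp}
\E_\gamma e^{4\re\bar F}\le\E_\gamma e^{2\pi^2|\nabla\re F|^2}\le C .
\end{equation}
For complex $x$ we have $|e^x-1-x|\le C|x|^{3/2}(1+e^{\re x})$. H\"older's inequality with exponents $4/3$ and $4$ now gives
\begin{equation}\label{eq:central}
\E_\gamma|e^{\bar F}-1-F_3|\le C\eps^{3/2}.
\end{equation}
Write $c_*=\exp(\E_\gamma F)$.

\emph{Step 3: intermediate frequencies.} Let $\xi\in\Omega$ and $T=\{i:|t_i|>\delta\}$. Integrating first over the $\psi_i$ with $i\notin T$, we write the left side of \eqref{eq:CB} as
\[
\prod_{i\notin T}M_i\cdot\E\Big[\det\Big(\mathsf J+\sum_{i\in T}\{w_i(s_i)-v_i-\bar\omega_i\}a_ia_i^\top\Big)\prod_{i\in T}e^{z_i\psi_i(s_i)}\Big].
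\]
Use $|\det(\mathsf J+X)|\le|\det\mathsf J|\exp(2\|X\|_{\tr})$ and (Z.2). The last expectation is then at most $C_0^{|T|}|\det\mathsf J|$ in modulus. For $i\in T$, the $i$th factor of the product in \eqref{eq:model} has modulus at least $\exp(-C_0-C_0t_i^2)$. Therefore
\[
|\mathcal I|\le\phi(\xi)\phi(t)\,e^{\re F+C_1\zeta(t)^2},\qquad\zeta(t)^2=\sum_i(|t_i|-\delta/2)_+^2,
\]
where $C_1$ depends only on $K$ and $\delta$. For $|t|,|t'|\le R_0$, H\"older's inequality gives
\[
|\zeta(t)-\zeta(t')|^2\le\frac2\delta\sum_i(|t_i|+|t_i'|)(t_i-t_i')^2\le\frac{4c_1}{\delta}|t-t'|^2 .
\]
Let $\bar\zeta$ be $\zeta$ composed with the projection onto the ball $\{|t|\le R_0\}$. It has the same Lipschitz constant. It vanishes on $\Omega/2$, so its median is zero by \eqref{eq:sup}. For small $c_1$, (G.1) gives $\E_\gamma e^{4C_1\bar\zeta^2}\le C$. Apply H\"older's inequality with exponents $4,4,2$, together with \eqref{eq:exp} and $\gamma(\Omega^c)\le C\eps^4$. We get
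\begin{equation}\label{eq:mid}
\int_\Omega\int_{t\notin\Omega,\,|t|\le R_0}|\mathcal I|\,dt\,d\xi+\E_\gamma\big[|e^F|;\,t\notin\Omega\big]\le C|c_*|\eps^2 .
\end{equation}

\emph{Step 4: large frequencies.} Fix $\xi\in\Omega$. Let $X_i$ have the law of $\psi_i(s_i)$ exponentially tilted by $\xi_i$, and let $X_i'$ be an independent copy. The characteristic function $\varphi_i$ of $X_i$ satisfies $M_i(s_i,z_i)=M_i(s_i,\xi_i)\varphi_i(t_i)$. Put
\[
Q(t)=\frac12\sum_i\{1-|\varphi_i(t_i)|^2\}=\sum_i\E\sin^2\{t_i(X_i-X_i')/2\}.
\]
In \eqref{eq:CB} use $|\tilde M_i|\le C_0M_i(s_i,\xi_i)$, $|\varphi_i|\le e^{-(1-|\varphi_i|^2)/2}$ and $\det\sum_ia_ia_i^\top\le K^d$. The $d$ factors omitted from the second product cost at most $e^{d/2}$. Moreover,
\[
\sum_i\log M_i(s_i,\xi_i)\le-|\xi|^2/2-b^\top\xi+C_0\delta(|\xi|^2+|b|^2),
\]
and $|b|^2\le d$. It follows that
\begin{equation}\label{eq:crude}
|\mathcal I|\le C^d\exp\{-|\xi|^2/4-Q(t)-\sigma^2|t|^2/2\}.
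\end{equation}

We have $\operatorname{Var}X_i\ge v_i-C_0\delta$, $\E|X_i|^3\le C_0$ and $\sin^2(x/2)\ge x^2/4-|x|^3$. For small $\delta$ and $c_1$, these give
\[
Q(t)\ge(1/2-C_0\delta)|t|^2-C_0\tau|t|^3\ge|t|^2/4\qquad\text{for }|t|\le2R_0 .
\]
The function $Q^{1/2}$ is even and subadditive. Take any closed ball of radius $R_0$, and let $t_*$ minimize $Q$ on it. On this ball,
\[
Q(t)\ge Q(t-t_*)/4\ge|t-t_*|^2/16 .
\]
So the integral of $e^{-Q}$ over the ball is at most $C^d$. The shell $jR_0<|t|\le(j+1)R_0$ is covered by $(2j+3)^d$ such balls. Since $\sigma^2R_0^2=6dL$, \eqref{eq:crude} gives, for small $\eps_0$,
\begin{equation}\label{eq:far}
\int_\Omega\int_{|t|>R_0}|\mathcal I|\,dt\,d\xi\le\sum_{j\ge1}\{C(2j+3)\eps^{3j^2}\}^d\le\eps^2 .
\end{equation}

\emph{Step 5: normalization.} By \eqref{eq:central}, \eqref{eq:mid} and \eqref{eq:far},
\[
\int_\Omega\big|p(b+\xi)-c_*\{1+H(\xi)\}\phi(\xi)\big|\,d\xi\le C(1+|c_*|)\eps^{3/2}.
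\]
Lemma \ref{lem:local} gives $\int_\Omega p(b+\xi)\,d\xi=1-O(\eps^{3/2})$. Also $\nu(\R^d)=1$ and $|\nu|(\Omega^c)\le C\eps^3$. Thus $|c_*-1|\le C(1+|c_*|)\eps^{3/2}$, which forces $c_*=1+O(\eps^{3/2})$. The lemma follows.
\end{proof}

We now remove the noise.

\begin{lemma}\label{lem:deconv}
There is $\rho\le C\eps Ld^{-1/4}$ with the following property. Let $f$ be convex and $1$-Lipschitz, and let $A$ be a Borel set with $\{f<0\}\subset A\subset\{f\le0\}$. Then for every $w\in\R^d$,
\[
|\PP(\hat u-b\in w+A)-\nu(A)|\le2\gamma(|f|\le\rho)+C(\eps^{3/2}+|w|).
\]
\end{lemma}

\begin{proof}
The bound on $H$ in Lemma \ref{lem:tv} has three consequences. First, for $0\le g\le1$,
\begin{equation}\label{eq:nu}
\int g\,d|\nu|\le2\int g\,d\gamma+C\eps^2 .
\end{equation}
Second, translation by $w$ changes $\gamma$ and $\nu$ by at most $C|w|$ in total variation, so we may assume $w=0$. Third, dilation by $\lambda\in[1,2]$ changes $\nu$ by at most
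\begin{equation}\label{eq:dil}
(\log\lambda)\,\E\big|(d-|G|^2)(1+H(G))+G^\top\nabla H(G)\big|\le C(\lambda-1)d^{1/2}.
\end{equation}
The last two facts follow by differentiating the density.

Put $U=\hat u-b$, $s=4\sigma$, $c=(1-s^2)^{1/2}$ and $\lambda=2-c$. We claim that, with $\rho=C\sigma L^{1/2}$ and outside an event of probability $C\eps^{3/2}$,
\begin{equation}\label{eq:sandwich}
f(Y/\lambda)-\rho\le f(U)\le f(Y)+\rho .
\end{equation}
Write $X\approx X'$ if $|X-X'|\le C\sigma L^{1/2}$ outside an event of probability $C\eps^{3/2}$. Let $\E_\psi$ be expectation given the data, and put $Y_1=U+\sigma\Gamma Z$. Recall that $\|\Gamma\|\le2$. By Jensen's inequality, (G.1) and Lemma \ref{lem:local},
\[
f(U)\le\E_\psi f(Y_1)\approx f(Y_1)\approx f(Y).
\]
This is the upper bound in \eqref{eq:sandwich}.

For the lower bound, let $f_\lambda=f(\cdot/\lambda)$ and let $Z'\sim\gamma$ be independent of everything else. The vector $Y_1$ is the midpoint of $\lambda U$ and $cU+2\sigma\Gamma Z$. Given the data, $cY_1+sZ'$ is Gaussian with mean $cU$ and covariance at least $s^2I\succeq4\sigma^2\Gamma^2$. Two uses of convexity give
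\[
2\E_\psi f_\lambda(Y_1)\le f(U)+\E_\psi f_\lambda(cU+2\sigma\Gamma Z)\le f(U)+\E_\psi f_\lambda(cY_1+sZ').
\]
As before, $\E_\psi f_\lambda(Y_1)\approx f_\lambda(Y)$ and $\E_\psi f_\lambda(cY_1+sZ')\approx f_\lambda(cY+sZ')$. By (G.2) with $\theta=\arcsin s$,
\[
\PP\{|f_\lambda(cG+sG')-f_\lambda(G)|>C\sigma L^{1/2}\}\le\eps^2 .
\]
Lemma \ref{lem:tv} and \eqref{eq:nu} transfer this from $G$ to $Y$, so $f_\lambda(cY+sZ')\approx f_\lambda(Y)$. This proves \eqref{eq:sandwich}.

Finally, $(\lambda-1)d^{1/2}\le C\eps^2L$. By \eqref{eq:sandwich}, Lemma \ref{lem:tv} and \eqref{eq:dil},
\[
\nu(f<-\rho)-C\eps^{3/2}\le\PP(U\in A)\le\nu(f\le\rho)+C\eps^{3/2}.
\]
Both sets differ from $A$ only within $\{|f|\le\rho\}$. Now apply \eqref{eq:nu}.
\end{proof}

\subsection{Lemma Corresponding to Theorems \ref{thm:boot} and \ref{thm:prb}}\label{sec:glm}
In the GLM, take $a_i=(nS_n)^{-1/2}x_i$, $\eta_i=x_i^\top\beta$ and
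\[
\psi_i(s)=\{y_i-\mu(\eta_i+s)\}h'(\eta_i+s).
\]
These functions are non-increasing by (C.1), and $B_i\le C(1+|y_i-\mu(\eta_i)|)$ by (C.2). Since $\mu'=Vh'$, conditions (Z.1) and (Z.2) hold with $v_i=v(\eta_i)$ and a constant depending only on $K$. At $\eta_i$ we have $m_{1i}=-\mu''h'-2\mu'h''$ and $m_{2i}=\mu'h''$. Therefore
\begin{equation}\label{eq:dict}
\hat u=(nS_n)^{1/2}(\hat\beta_n-\beta),\qquad b=\sum_i\kappa(\eta_i)\ell_ia_i=S_n^{1/2}b_n .
\end{equation}
For $u\in\R^d$ put $\beta_u=\beta+(nS_n)^{-1/2}u$ and
\begin{align*}
\bar J_u&=S_n^{-1/2}S_n(\beta_u)S_n^{-1/2}=\sum_iv(\eta_i+a_i^\top u)a_ia_i^\top,\\
b_u&=S_n^{1/2}b_n(\beta_u)=\bar J_u^{-1}\sum_i\kappa(\eta_i+a_i^\top u)(a_i^\top\bar J_u^{-1}a_i)a_i .
\end{align*}

\begin{lemma}\label{lem:stab}
Assume (C.1)--(C.3) and $\eps_n\le\eps\le\eps_0$, and let $u\in\Omega$. Then $\|\bar J_u-I\|\le1/2$. At $\beta_u$, conditions (C.1)--(C.3) hold with constant $2K$, and the value of $\eps_n$ is at most $3\eps$. Moreover,
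\[
|b_u-b|\le C\eps^2d^{-1/2}|u| .
\]
\end{lemma}

\begin{proof}
By (C.2), $v$ and $\kappa$ are Lipschitz near each $\eta_i$. So \eqref{eq:frame} gives $\|\bar J_u-I\|\le C_0\delta\le1/2$, and the claims about $\beta_u$ follow. It also gives $\|\bar J_u-I\|_{HS}\le C\ell^{1/2}|u|$. Now write
\begin{align*}
\bar J_u(b_u-b)={}&\sum_i\{\kappa(\eta_i+a_i^\top u)-\kappa(\eta_i)\}(a_i^\top\bar J_u^{-1}a_i)a_i\\
&+\sum_i\kappa(\eta_i)\{a_i^\top(\bar J_u^{-1}-I)a_i\}a_i-(\bar J_u-I)b .
\end{align*}
The first sum has norm at most $C\ell|u|$. So does the second, because $\sum_i(a_i^\top Xa_i)^2\le K\ell\|X\|_{HS}^2$. By H\"older's inequality, the last term has norm at most $C\tau|u||b|$. Finally, $\ell+\tau|b|\le C\eps^2d^{-1/2}$.
\end{proof}

\subsection{Lemma Corresponding to Theorem \ref{thm:lower}}
Fix $m$, and let $d=3k$, $N=\lceil d^{3/2}\rceil$ and $n=mN$. The design consists of the rows $x_1,\dots,x_N$ of a matrix $X=(X_1,X_2,X_3)$, each repeated $m$ times. The blocks $X_j$ are $N\times k$. Split vectors in the same way, as $\xi=(\xi^{(1)},\xi^{(2)},\xi^{(3)})$, and put
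\[
q(\xi)=N^{-1/2}k^{-3/2}\sum_{i\le N}\prod_{j=1}^3x_i^{(j)\top}\xi^{(j)} .
\]
Here and in the proof of Theorem \ref{thm:lower}, constants are absolute and $o(1)$ refers to $k\to\infty$ with $m$ fixed.

\begin{lemma}\label{lem:constr}
The matrices $X$ and sets $\Theta_1\subset\R^d$ can be chosen so that, for large $k$, the following hold in Poisson regression.
\begin{enumerate}[label=(\roman*)]
\item Uniformly over $\beta\in\Theta=\Theta_1\cup\{0\}$, we have $\max_i|x_i^\top\beta|=o(1)$ and $\|S_n(\beta)-I\|=o(1)$, and (C.1)--(C.4) hold with an absolute $K$.
\item $\int q^2d\gamma=1+o(1)$. For an absolute $C_2$, the convex set
\[
\mathcal K=\{\xi:|\xi|\le2d^{1/2},\ \|\nabla^2q(\xi)\|\le C_2d^{-1/2}\}
\]
has $\gamma(\mathcal K)=1-o(1)$.
\item $\Theta_1$ has at least $e^{k/8}/3$ points, each of norm $(k/n)^{1/2}/8$. For distinct $\beta,\beta'\in\Theta_1$,
\[
\|S_n(\beta)-S_n(\beta')\|_{\tr}\ge c(d/m)^{1/2}.
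\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ have independent standard normal entries. It suffices to prove the assertions in probability.

A cap $\{e'\in S^{k-1}:e^\top e'>1/2\}$ has normalized measure at most $e^{-k/8}$. So there are $\lfloor e^{k/8}\rfloor$ unit vectors in $\R^k$ at mutual distance at least $1$. Keep those $e$ for which $\|X_1e\|_\infty\le\log d$. Each is kept with probability $1-o(1)$, so at least half are kept with probability $1-o(1)$. Let $\Theta_1$ consist of the corresponding points $\frac18(k/n)^{1/2}(e,0,0)$. Their predictors are $O(d^{-1/4}\log d)$. Part (i) now follows from Proposition \ref{prop:design} with sample size $N$.

For (ii), note that $\int q^2d\gamma=N^{-1}k^{-3}\sum_{i,i'}\prod_jx_i^{(j)\top}x_{i'}^{(j)}$. The diagonal part tends to $1$ in probability. The rest has mean zero and variance at most $2k^{-3}$. The Hessian of $q$ is linear in $\xi$, so $\mathcal K$ is convex. Its diagonal blocks vanish, and its $(2,3)$ block is $N^{-1/2}k^{-3/2}X_2^\top\mathsf DX_3$ with $\mathsf D=\operatorname{diag}(X_1\xi^{(1)})$. For any diagonal $\mathsf D$ determined by $X_1$, conditionally on $X_1$ and $X_2$,
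\begin{equation}\label{eq:gin}
X_2^\top\mathsf DX_3\overset{\rm law}{=}(X_2^\top\mathsf D^2X_2)^{1/2}\mathsf G,
\end{equation}
where $\mathsf G$ is a $k\times k$ standard Gaussian matrix. For fixed $\xi$, with probability $1-o(1)$ we have $\|\mathsf D\|_{HS}\le2N^{1/2}|\xi|$ and $\|\mathsf D\|\le|\xi|\log d$. Then (G.5) gives $\|X_2^\top\mathsf DX_3\|\le C(Nk)^{1/2}|\xi|$ with probability $1-o(1)$. The other blocks are alike, and the probabilities are uniform in $\xi$. Fubini's theorem gives $\E\gamma(\mathcal K^c)\to0$.

For (iii), each entry of $X_1(e-e')$ has modulus at least $1$ with probability above $0.3$. By Hoeffding's inequality, with probability $1-o(1)$ there are at least $N/4$ such entries for every pair $e\ne e'$. Condition on such an $X_1$. The $(2,3)$ block of $S_n(\beta)-S_n(\beta')$ is $N^{-1}X_2^\top\mathsf DX_3$, where now $\mathsf D=\operatorname{diag}\{\exp(x_i^\top\beta)-\exp(x_i^\top\beta')\}$. At least $N/4$ entries of $\mathsf D$ have modulus at least $\theta=(k/n)^{1/2}/16$. By (G.5) and (G.1), outside an event of probability $5e^{-k/2}$,
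\[
X_2^\top\mathsf D^2X_2\succeq(\theta^2N/16)I,\qquad\|\mathsf G\|_{\tr}\ge\|\mathsf G\|_{HS}^2/\|\mathsf G\|\ge k^{3/2}/6 .
\]
By \eqref{eq:gin}, the block then has trace norm at least $c\theta k^{3/2}N^{-1/2}\ge c'(d/m)^{1/2}$. The trace norm of a matrix is at least that of any block. A union bound over at most $e^{k/4}$ pairs finishes the proof.
\end{proof}

\subsection{Proofs of Main Results}\label{sec:proofs}

\subsubsection{Proof of Proposition \ref{prop:design}}
By \cite[Theorem 5.39]{Ve}, the sample second moment matrix of independent isotropic sub-Gaussian vectors is within $O_p\{(d/n)^{1/2}\}$ of $I$ when $d\le n$. This is the first claim.

Take a $\frac12$-net of the unit sphere with at most $5^d$ points. The supremum of a seminorm over the sphere is at most twice its maximum over the net. Hence $\PP(\max_i|x_i|>t)\le2n5^de^{-t^2/(4K_0^2)}$, which gives the bound on $\max_i|x_i|$. For fixed unit $u$, the variables $|u^\top x_i|$ are stochastically dominated by $C(1+|g_i|)$, with $g_i$ independent standard normal. The $\ell^3$ norm is $1$-Lipschitz. By (G.1),
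\[
\Big(\sum_i|u^\top x_i|^3\Big)^{1/3}\le C(n^{1/3}+d^{1/2})\le2Cn^{1/3}
\]
outside an event of probability $2e^{-2d}$. A union bound over the net completes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:gauss} and Corollary \ref{cor}}
The bound is trivial if $\eps_n>\eps_0$. Otherwise take $\eps=\eps_n$ in the setting of section \ref{sec:glm}. Apply Lemma \ref{lem:deconv} to the signed distance of a convex set $A$. By (G.3) and $|\nu(A)-\gamma(A)|\le C\eps$,
\[
|\PP(\hat u-b\in A)-\gamma(A)|\le C(d^{1/4}\rho+\eps)\le C\eps L .
\]
The theorem follows from \eqref{eq:dict} and the affine invariance of $\mathcal C$.

The total variation distance between $N(b_n,S_n^{-1})$ and $N(0,S_n^{-1})$ is $2\Phi(|b|/2)-1$. It is attained on an open half-space, which is an increasing union of balls. This gives the formula in the corollary. Under (C.4), $|b|^2\le Cd\ell\le Cd^2/n$. In the Poisson example, $b=-\frac12\sum\ell_ia_i$ and $\sum\ell_i=d$. The intercept provides a unit vector $e$ with $a_i^\top e=n^{-1/2}$ for all $i$. So $|b|\ge|e^\top b|=d/(2n^{1/2})$. \qed

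\subsubsection{Proof of Theorem \ref{thm:boot}}
Take $\eps=\eps_n$ and work on $\mathcal E$. By Lemma \ref{lem:stab}, Theorem \ref{thm:gauss} applies at $\hat\beta_n$ as well as at $\beta$. It remains to compare the two Gaussian laws. By Pinsker's inequality,
\[
\Delta\big(N(\hat b_n,\hat S_n^{-1}),N(b_n,S_n^{-1})\big)\le C\big(\|\bar J_{\hat u}-I\|_{HS}+|b_{\hat u}-b|\big).
\]
Lemma \ref{lem:local} gives $|\hat u|=O_p(d^{1/2})$, so $|b_{\hat u}-b|=O_p(\eps^2)$ by Lemma \ref{lem:stab}. Next,
\[
v(\eta_i+a_i^\top\hat u)-v(\eta_i)=v'(\eta_i)a_i^\top W+e_i,\qquad|e_i|\le C\{(a_i^\top W)^2+|a_i^\top(\hat u-W)|\}.
\]
Since $W$ has covariance $I$,
\[
\E\Big\|\sum_iv'(\eta_i)(a_i^\top W)a_ia_i^\top\Big\|_{HS}^2=\sum_{i,j}v'(\eta_i)v'(\eta_j)P_{ij}^3\le C\eps^2 .
\]
Lemmas \ref{lem:design} and \ref{lem:local} give $\sum e_i^2=O_p(\eps^2d^{1/2})$. By \eqref{eq:frame}, $\|\sum e_ia_ia_i^\top\|_{HS}=O_p(\eps^2)$. Hence the two Gaussian laws are at distance $O_p(\eps)$. \qed

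\subsubsection{Proof of Theorem \ref{thm:prb}}
Let $e_i$ and $\hat e_i$ be the Pearson residuals at $\beta$ and at $\hat\beta_n$. Near $\eta_i$ the derivative $V'=(\Lambda'''\circ h)h'$ is bounded by (C.2), since $\Lambda'''$ is a third central moment. Thus $|\hat e_i-e_i|\le C|\hat u|_a(1+|e_i|)$ on $\mathcal E$. Here $|\hat u|_a=o_p(1)$, by \eqref{eq:sup} and Lemma \ref{lem:local}.

By Chebyshev's inequality, the empirical mean and variance of the $\hat e_i$ tend to $0$ and $1$ in probability. For the same reason, $n^{-1}\sum_i\exp\{|y_i-\mu(\eta_i)|/(2K)\}\le2$ with probability tending to one. So, with probability tending to one, the conditional expectation of $\exp(|e_1^*|/C)$ is at most $2$.

Given such data, (Z.1) and (Z.2) hold, with a constant depending only on $K$, for
\[
a_i=(n\hat S_n)^{-1/2}x_i,\qquad\psi_i(s)=V(\hat\eta_i)^{1/2}h'(\hat\eta_i)e_i^*-v(\hat\eta_i)s .
\]
In this system $b=0$, and the root is $\sum_i\psi_i(0)a_i$. Lemmas \ref{lem:deconv} and \ref{lem:stab} and (G.3) give
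\[
\Delta\big(\LL_n^{PRB},N(\hat b_n,\hat S_n^{-1})\big)\le C\eps_n\log(1/\eps_n).
\]
Theorem \ref{thm:boot} completes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}
Use the design of Lemma \ref{lem:constr} and take $\eps=2Km^{-1/2}$. For large $m_0$, Lemma \ref{lem:deconv} applies at every $\beta\in\Theta$. Its $\rho$ tends to zero as $k\to\infty$.

\emph{Part (a).} Let $\beta=0$ and $U=\hat u-b$. Here
\[
H(\xi)=-\frac13\sum_{i\le n}\{(a_i^\top\xi)^3-3\ell_ia_i^\top\xi\}.
\]
We first find a convex set that detects $H$. Put $r(\xi)=(|\xi|^2-d)/d^{1/2}$ and $f_0=r+q/C_2$. On $\mathcal K$ the function $f_0$ is convex. It is also $5$-Lipschitz there, because $\nabla q(\xi)=\nabla^2q(\xi)\xi/2$. Hence
\[
f(\xi)=\inf_{y\in\mathcal K}\{f_0(y)/5+|\xi-y|\}
\]
is convex and $1$-Lipschitz on $\R^d$, and equals $f_0/5$ on $\mathcal K$. Let $A=\{f\le0\}$ and $A_0=\{f_0\le0\}$. These sets differ by Gaussian measure $o(1)$.

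The variable $r(G)$ converges in law to $N(0,2)$. It is independent of $q(d^{1/2}G/|G|)$, which equals $q(G)+o_p(1)$. Therefore $\gamma(|f|\le\rho)=o(1)$. Since $q$ is trilinear in independent Gaussian blocks, $\E q(G)^4\le27\{\E q(G)^2\}^2$. The Paley--Zygmund inequality gives $\gamma(|q|\ge1/2)\ge c$. Using these facts and the symmetry $\xi\mapsto-\xi$, we obtain
\begin{equation}\label{eq:q}
\int_{A_0}q\,d\gamma=-\frac12\int|q|\,\mathbf 1\{|r|\le|q|/C_2\}\,d\gamma\le-c+o(1).
\end{equation}

Let $H_0$ be $H$ with each $a_i$ replaced by $n^{-1/2}x_i$, also inside $\ell_i$. This applies $(S_n^{1/2})^{\otimes3}$ to the coefficient tensor of $H$. As $\|S_n-I\|=o(1)$, we have $\|H-H_0\|_{L^2(\gamma)}=o(1)$. The set $A_0$ is invariant under changing the signs of any two blocks. Averaging $H_0$ over these sign changes leaves only its trilinear part, which is $-2m^{-1/2}k^{3/2}N^{-1}q$. By \eqref{eq:q},
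\begin{equation}\label{eq:asym}
\nu(A)-\nu(-A)=2\int_AH\,d\gamma\ge cm^{-1/2}-o(1).
\end{equation}

Now let a Gaussian law with mean $w$ be at distance $\Delta_0\le m^{-1/2}$ from the law of $U$. Write $w=|w|e$ with $|e|=1$. This Gaussian law gives mass at least $1/2$ to $\{e^\top\xi\ge|w|\}$. The integral of $H$ over this half-space is $O(\tau)=o(1)$, because
\[
\E[H(G)\mid e^\top G=x]=-\tfrac13(x^3-3x)\sum_i(a_i^\top e)^3 .
\]
Lemma \ref{lem:deconv}, with the function $|w|-e^\top\xi$ and no shift, gives $\Phi(|w|)-1/2\le\Delta_0+C\eps^{3/2}+o(1)$. For large $m_0$ it follows that $|w|\le C(\Delta_0+\eps^{3/2})+o(1)$.

The Gaussian law gives equal mass to $w+A$ and $w-A$. Apply Lemma \ref{lem:deconv} to both sets and use \eqref{eq:asym}:
\[
cm^{-1/2}\le2\Delta_0+C(\eps^{3/2}+|w|)+o(1)\le C\Delta_0+Cm^{-3/4}+o(1).
\]
For large $m_0$ this proves (a), by affine invariance.

\emph{Part (b).} Take distinct $\beta,\beta'\in\Theta_1$, and write $S=S_n(\beta)$ and $S'=S_n(\beta')$. All $o(1)$ terms below are uniform over such pairs. By Lemma \ref{lem:constr}, the matrix $\Sigma=S'^{1/2}S^{-1}S'^{1/2}$ satisfies
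\[
\|\Sigma-I\|=o(1),\qquad\|\Sigma-I\|_{\tr}\ge c(d/m)^{1/2}.
\]
Either the eigenvalues above $1$ or those below $1$ account for at least half of this trace norm. Call them $\lambda_1,\dots,\lambda_j$, and let $\Pi$ be their spectral projection. Then $j\to\infty$ and $|\sum_{i\le j}(\lambda_i-1)|\ge c(j/m)^{1/2}$.

The set $A=\{x:|\Pi S'^{1/2}x|^2\le j\}$ is convex and symmetric. Under $N(0,S'^{-1})$ its probability is $1/2+o(1)$. Under $N(0,S^{-1})$ it is $\PP(\sum_{i\le j}\lambda_ig_i^2\le j)$, with $g_i$ independent standard normal. By the central limit theorem, this differs from $1/2$ by at least $cm^{-1/2}-o(1)$.

We transfer this gap to the laws of the estimator. Lemma \ref{lem:stab}, based at $0$, gives $|b_n(\beta)-b_n(\beta')|\le C\eps^2$. Apply Lemma \ref{lem:deconv} at $\beta$, with
\[
f(\xi)=\big(|\Pi S'^{1/2}S^{-1/2}\xi|-j^{1/2}\big)/2,\qquad w=S^{1/2}\{b_n(\beta')-b_n(\beta)\}.
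\]
Apply it also at $\beta'$, with $f(\xi)=|\Pi\xi|-j^{1/2}$ and $w=0$. In both cases $\gamma(|f|\le\rho)=o(1)$ by the same central limit theorem. In both cases the odd function $H$ integrates to zero over $\{f\le0\}$. Evaluating the two laws on $b_n(\beta')+A$, we obtain
\[
\Delta(\LL_{n,\beta},\LL_{n,\beta'})\ge cm^{-1/2}-Cm^{-3/4}-o(1)\ge2c'm^{-1/2}
\]
for large $m_0$ and $k$.

An estimate within $c'm^{-1/2}$ of the true law therefore identifies $\beta\in\Theta_1$. On the other hand, the Kullback--Leibler divergence of $\PP_\beta$ from $\PP_0$ is at most $\sum_{i\le n}(x_i^\top\beta)^2\le2n|\beta|^2=k/32$. By Fano's inequality, every identification rule errs at some $\beta\in\Theta_1$ with probability at least
\[
1-\frac{k/32+\log2}{k/8-\log3}=\frac34-o(1).
\]
This proves (b). \qed

\begin{thebibliography}{99}
\bibitem{AFR} A. Almudevar, C. Field and J. Robinson, \emph{The density of multivariate M-estimates}, Ann. Statist. 28 (2000).
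\bibitem{Ba} K. Ball, \emph{The reverse isoperimetric problem for Gaussian measure}, Discrete Comput. Geom. 10 (1993).
\bibitem{Be} V. Bentkus, \emph{On the dependence of the Berry--Esseen bound on dimension}, J. Statist. Plann. Inference 113 (2003).
\bibitem{CYZ} Z.-J. Cai, J.-C. Yang and Z.-S. Zhang, \emph{Improved Berry--Esseen bounds for multivariate nonlinear statistics in convex distance}, arXiv:2610.10022.
\bibitem{CD} M. Choudhury and D. Das, \emph{High dimensional Gaussian and Bootstrap approximations in generalized linear models}, arXiv:2601.09925.
\bibitem{CM} G. M. Cordeiro and P. McCullagh, \emph{Bias correction in generalized linear models}, J. Roy. Statist. Soc. B 53 (1991).
\bibitem{CS} D. R. Cox and E. J. Snell, \emph{A general definition of residuals}, J. Roy. Statist. Soc. B 30 (1968).
\bibitem{FK} X. Fang and Y. Koike, \emph{Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls}, Ann. Appl. Probab. 34 (2024).
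\bibitem{Go} Y. Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math. 50 (1985).
\bibitem{Ha} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. 8 (1977).
\bibitem{Ka} A. Katsevich, \emph{Saddle point approximation and central limit theorem for densities in high dimensions}, arXiv:2510.21545.
\bibitem{LSMDW} L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright, \emph{When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators}, arXiv:2411.02909.
\bibitem{Li} Z. Ling, \emph{The multivariate Berry--Esseen theorem with an absolute constant}, arXiv:2611.02195.
\bibitem{Ma} E. Mammen, \emph{Asymptotics with increasing dimension for robust regression with applications to the bootstrap}, Ann. Statist. 17 (1989).
\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava, \emph{Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math. 182 (2015).
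\bibitem{MZ} L. H. Moulton and S. L. Zeger, \emph{Bootstrapping generalized linear models}, Comput. Statist. Data Anal. 11 (1991).
\bibitem{NSSU} A. Naumov, S. Samsonov, V. Spokoiny and V. Ulyanov, \emph{Effective-dimension bounds in the central limit theorem for Euclidean balls}, arXiv:2610.12722.
\bibitem{NW} J. A. Nelder and R. W. M. Wedderburn, \emph{Generalized linear models}, J. Roy. Statist. Soc. A 135 (1972).
\bibitem{Pi} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{Po85} S. Portnoy, \emph{Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation}, Ann. Statist. 13 (1985).
\bibitem{Po88} S. Portnoy, \emph{Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity}, Ann. Statist. 16 (1988).
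\bibitem{Sk} I. M. Skovgaard, \emph{On the density of minimum contrast estimators}, Ann. Statist. 18 (1990).
\bibitem{TR} Y. Tang and N. Reid, \emph{Laplace and saddlepoint approximations in high dimensions}, arXiv:2107.10885.
\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
\bibitem{Ve} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, in Compressed Sensing, Cambridge Univ. Press, 2012.
\bibitem{Zh} M. Zhilova, \emph{Sharp and explicit Berry--Esseen inequalities over convex sets}, arXiv:2611.13106.
\end{thebibliography}

\end{document}
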